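# The Cost of Testing the Lower Curvature in Composite Optimization when Function Values are Inexact or Absent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we study the task that a curvature-adaptive method such as VAR-FISTA carries out while its estimate $\xi$ of the lower curvature is fixed: find a $\rho$-approximate solution of a composite problem, or two points with secant curvature below $-\xi$. Let the smooth part have Lipschitz constant $M$ and lower curvature at most $m$, where $\xi\le m\le M$, and let the domain have diameter $D$. Gradients are exact, function values have error at most $\delta$, and the dimension is unrestricted. When $\xi D/\rho$ exceeds an absolute constant, we show that the deterministic complexity of the task is of order
$$\frac{M^{1/2}\xi^{3/2}D^2}{\rho^2}+\frac{m\min\{\delta,\rho D\}}{\rho^2}.$$
This is exact up to constants for $\delta=0$ and $\delta\ge\rho^2/\xi$, and up to a squared logarithm in between. For $m=M$ and $\xi$ of order $\rho/D$, deterministic methods without function values thus need $\Theta(MD/\rho)$ evaluations, while exact values or randomization bring the count down to its square root.

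**Keywords.** Composite optimization problem; Lower curvature; Inexact function values; Oracle complexity; Lipschitz retraction.

## 1 Introduction

A first order method that is not told how nonconvex its problem is can keep an estimate $\xi$ of the lower curvature, and raise it when two points contradict it. VAR-FISTA, proposed by Sim [16], works in this way; see also [10, 12, 14, 17] and the "convex until proven guilty" method of [2]. All of these methods use function values. While $\xi$ is fixed, the job of VAR-FISTA is to reach an approximate solution or to exhibit such a pair, and its analysis uses the lower curvature only through the pairs that it tests. For $\xi\ge1$ and an initial stepsize of order $1/M$, the leading term of its bound is $M\xi D^2/\rho^2$, up to a logarithm. Proximal point schemes [11, 12] improve this order to $M^{1/2}\xi^{3/2}D^2/\rho^2$, and a corresponding lower bound in terms of the function gap is given in [19], building on [3]. In the convex case, the exponent $2/3$ in [16] is sharp for Nesterov's method [5], and other methods attain $1/2$ [12].

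In this note, we ask how much of the improvement in the nonconvex case is owed to the function values. We answer this for $\xi D/\rho$ above an absolute constant, with two results. The first is a lower bound for all deterministic algorithms: values with error $\delta$ force $\Omega(m\min\{\delta,\rho D\}/\rho^2)$ evaluations. Hence, without function values, the order $M\xi D^2/\rho^2$ cannot be improved at all when $m=M$ and $\xi$ is of order $\rho/D$. The second is an algorithm which shows that this is the only additional cost, up to a squared logarithm when $0<\delta<\rho^2/\xi$. In particular, the additional cost never exceeds $\mathcal O(mD/\rho)$, however large $\xi$ is. No novelty is claimed for the order of the complexity with exact values.

The closest earlier work known to us is [4]. It shows in dimension one that function values and randomization both help to find stationary points, by hiding increases of the function between the queries; see also [20], and [7] for nonsmooth functions. We borrow this idea. The test at level $\xi$ needs a further one, since an algorithm may close any path into a loop and inspect the loop. Our oracle therefore answers with a slowly varying vector field that has no approximate solution at all, which exists because Brouwer's theorem fails in Hilbert space [1]. This is akin to the lower bounds for fixed points in [6]. Our algorithm combines the outer scheme of [11] with momentum weights in the spirit of [8, 9, 13].

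## 2 A Composite Optimization Problem with a Curvature Test

As in [16], the problem is
$$\min_{u\in\mathbb R^n} f(u)+h(u). \tag{1}$$
Here $h$ is proper, lower semicontinuous and convex. Its domain is closed, has diameter at most $D$, and lies in a closed convex set $\Omega$. The function $f$ is continuously differentiable, and for $u,u'\in\Omega$,
$$\|\nabla f(u)-\nabla f(u')\|\le M\|u-u'\|,\qquad \langle\nabla f(u)-\nabla f(u'),u-u'\rangle\ge-m\|u-u'\|^2. \tag{2}$$

A *$\rho$-approximate solution* is a pair $(y,v)$ with $v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\rho$. Given $0<\xi\le m\le M$, a *witness* is a pair $u,u'\in\Omega$ with
$$\langle\nabla f(u)-\nabla f(u'),u-u'\rangle<-\xi\|u-u'\|^2. \tag{3}$$
The *test problem* is to output a $\rho$-approximate solution or a witness.

An algorithm knows $h$, $\Omega$, a point $z_0\in\operatorname{dom}h$ and the parameters. An *evaluation* at $u\in\Omega$ returns $\nabla f(u)$ and a number within $\delta\in[0,\infty]$ of $f(u)$, so $\delta=\infty$ means that there are no function values. Let $\mathcal N$ be the least $N$ such that some deterministic algorithm solves every instance, in every dimension, with at most $N$ evaluations. We write
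$$s:=\frac{\xi D}{\rho},\qquad N_0:=\sqrt{\frac M\xi}\,s^2,\qquad g(u):=f(u)+\frac\xi2\|u\|^2 .$$
The gradient of $g$ is $2M$-Lipschitz on $\Omega$ and satisfies the second inequality in (2). A witness is exactly a pair at which $\nabla g$ fails to be monotone.

A *loop* is a sequence $\Gamma=(u_0,\dots,u_r)$ in $\Omega$ with $u_r=u_0$. Its length and its circulation are
$$|\Gamma|:=\sum_{i=1}^r\|u_i-u_{i-1}\|,\qquad c(\Gamma):=\sum_{i=1}^r\langle\nabla g(u_i),u_i-u_{i-1}\rangle .$$
The same sum formed with subgradients of a convex function is nonnegative. This is cyclic monotonicity [15].

## 3 A FISTA-Type Algorithm on the Test Problem

Let $J:=\lceil17\sqrt{M/\xi}\,\rceil$, $K:=5J$ and $H_K:=\sum_{j=1}^K1/j$. Define
$$\eta_k:=\frac1{20J}+\frac1{20H_K(K+1-k)}\qquad(1\le k\le K),$$
$$t_{K+1}:=1,\qquad t_k:=\frac{t_{k+1}+1/2+1/t_{k+1}}{1-\eta_k}\qquad(k=K,\dots,4J).$$
With $W_k:=w_1+\dots+w_k$ and $W_0:=0$, let
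$$w_k:=k+2\quad(k\le4J),\qquad w_k:=\frac{W_{k-1}}{t_k-1}\quad(4J<k\le K).$$
The momentum parameters are $\beta_1:=0$ and $\beta_{k+1}:=(w_k-3)/w_{k+1}$. Finally, set
$$\lambda:=\frac1{8M},\qquad \tau:=\frac M{400J^2},\qquad \omega:=\sum_{k=1}^K\frac{W_k}{\eta_kW_K},\qquad \alpha:=\frac\rho{60\sqrt\omega}.$$

---

**LOOP-FISTA**

**$j^{\rm th}$ Iteration** ($j=1,2,\dots$):

- **$j1$.** Compute $(z_j,v_j,\Gamma_1,\dots,\Gamma_K)=\mathrm{PROX}(z_{j-1})$.
- **$j2$.** If $\|v_j\|\le\rho$, output $(z_j,v_j)$ and exit.
- **$j3$.** If $c(\Gamma_i)<-\tau|\Gamma_i|^2-\alpha|\Gamma_i|$ for some $i$, output $\mathrm{SEARCH}(\Gamma_i)$ and exit.
- **$j4$.** If $\sum_{i=2}^j\|z_i-z_{i-1}\|^2\ge5D^2$, output $\mathrm{SEARCH}(\mathrm{SECTOR}(z_1,\dots,z_j))$ and exit.

---

The three subroutines are as follows.

**PROX$(z)$.** Let $\tilde h(u):=h(u)-\frac\xi2\|u\|^2+\frac{3\xi}2\|u-z\|^2$, which is convex. Set $y_{-1}=y_0=z$. For $k=1,\dots,K$, compute
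$$\tilde x_k=P_\Omega\big(y_{k-1}+\beta_k(y_{k-1}-y_{k-2})\big),$$
$$y_k=\operatorname{argmin}_u\Big\{\langle\nabla g(\tilde x_k),u\rangle+\tilde h(u)+\frac1{2\lambda}\|u-\tilde x_k\|^2\Big\},$$
where $P_\Omega$ is the projection onto $\Omega$. Return $y_K$, the vector
$$v=\frac{\tilde x_K-y_K}\lambda+\nabla g(y_K)-\nabla g(\tilde x_K)-3\xi(y_K-z),$$
and the loops $\Gamma_i=(y_K,\tilde x_i,y_i,\tilde x_{i+1},y_{i+1},\dots,\tilde x_K,y_K)$ for $i=1,\dots,K$.

**SECTOR$(z_1,\dots,z_T)$.** Cut the path $z_1,\dots,z_T$ at its vertices into $q$ arcs, ending each arc as soon as its length reaches $D$ or it reaches $z_T$. Join $z_1$ to each of the $q-1$ cut points by a *spoke*, divided into $9q$ equal edges. Join $z_1$ to $z_T$ by a spoke with one edge. For each arc, form the loop that leaves $z_1$ along a spoke, follows the arc, and comes back along a spoke; for the first arc the outgoing spoke is empty. Return the loop of least circulation.

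**SEARCH$(\Gamma)$**, for $c(\Gamma)<0$. Let $\mu:=-c(\Gamma)/|\Gamma|$, and let $\gamma:[0,|\Gamma|]\to\Omega$ run along $\Gamma$ at unit speed. For $\gamma(t)$ inside the edge from $u_{i-1}$ to $u_i$, with unit direction $\theta_i$, put
$$\psi(t):=\langle\nabla g(\gamma(t))-\nabla g(u_i),\theta_i\rangle,$$
and put $\psi=0$ at the vertices. The integral of $\psi$ over $[a,b]$ is $g(\gamma(b))-g(\gamma(a))$ minus a known quantity, so two evaluations estimate it within $2\delta$.

1. Set $I=[0,|\Gamma|]$. While $|I|>\max\{16\delta/\mu,\mu/M\}$, replace $I$ by the half with the larger estimated integral.
2. With $I=[a,b]$, let $I'=[a,\min\{2b-a,|\Gamma|\}]$. Evaluate $\psi$ on the grids dividing $I'$ into $2,4,8,\dots$ equal parts, until $\psi(t)>0$. Return $(\gamma(t),u_i)$.

A call of PROX uses $2K$ evaluations and $K$ resolvents of $h$. By the optimality condition for $y_K$, it returns $v\in\nabla f(y_K)+\partial h(y_K)$. A pair returned by SEARCH is a witness, because $u_i-\gamma(t)$ is a positive multiple of $\theta_i$. Note that the algorithm does not use $m$, and that function values enter only in step 1 of SEARCH.

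## 4 Complexity Results for the Test Problem

The main result is Theorem 4.9. We first analyze LOOP-FISTA and then prove the lower bounds. All constants in $\mathcal O$ and $\Theta$ are absolute.

The following properties of the weights are proved in the appendix.

**Lemma 4.1.** *We have $w_k\ge3$, $W_K\ge J^4/32$ and $\omega=\mathcal O(\log^2(2M/\xi))$. Moreover, for $1\le k\le K$,*
$$W_{k+1}\beta_{k+1}^2+w_k-3\le(1-\eta_k)W_{k-1}, \tag{4}$$
*where the first term is omitted for $k=K$.*

The next lemma shows that PROX needs no convexity beyond what step $j3$ checks.

**Lemma 4.2.** *If the loops of $\mathrm{PROX}(z)$ satisfy $c(\Gamma_i)\ge-\tau|\Gamma_i|^2-\alpha|\Gamma_i|$ for all $i$, then*
$$\|v+3\xi(y_K-z)\|\le\max\{\xi\|y_K-z\|,\ \rho/4\}.$$

*Proof.* Let $e_k=\tilde x_k-y_k$, $\Delta_k=y_k-y_{k-1}$ and $p_k=e_k/\lambda-\nabla g(\tilde x_k)\in\partial\tilde h(y_k)$. Define
$$Q_k(u):=\langle\nabla g(\tilde x_k),\tilde x_k-u\rangle+\langle\nabla g(y_k),y_k-\tilde x_k\rangle+\langle p_k,y_k-u\rangle .$$
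Then $Q_k(u)\le\langle e_k,y_k-u\rangle/\lambda+2M\|e_k\|^2$, that is,
$$2\lambda Q_k(u)\le\|\tilde x_k-u\|^2-\|y_k-u\|^2-\tfrac12\|e_k\|^2. \tag{5}$$
Cyclic monotonicity of $\partial\tilde h$ gives $c(\Gamma_i)\le Q_i(y_K)+\sum_{k>i}Q_k(y_{k-1})$. Hence
$$\sum_iw_ic(\Gamma_i)\le\sum_k\big[w_kQ_k(y_K)+W_{k-1}Q_k(y_{k-1})\big]. \tag{6}$$

Put $R_k=\|y_k-y_K\|^2$. Since $P_\Omega$ is nonexpansive, $\|\tilde x_k-y_{k-1}\|^2\le\beta_k^2\|\Delta_{k-1}\|^2$ and
$$\|\tilde x_k-y_K\|^2\le(1+\beta_k)R_{k-1}-\beta_kR_{k-2}+\beta_k(1+\beta_k)\|\Delta_{k-1}\|^2 .$$
Insert these bounds and (5) into $2\lambda$ times (6). Because $\beta_{k+1}w_{k+1}=w_k-3$, the terms in $R_k$ telescope to $3R_0+(w_K-3)\|\Delta_K\|^2$. The total coefficient of $\|\Delta_k\|^2$ is then the left side of (4) minus $W_{k-1}$. Therefore
$$2\lambda\sum_iw_ic(\Gamma_i)\le3R_0-\sum_k\eta_kW_{k-1}\|\Delta_k\|^2-\frac12\sum_kW_k\|e_k\|^2. \tag{7}$$

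By the triangle inequality, $|\Gamma_i|\le2\sum_{k\ge i}\|e_k\|+2\sum_{k>i}\|\Delta_k\|$. With the Cauchy–Schwarz inequality, this gives
$$\sum_iw_i|\Gamma_i|\le2\sum_k\big(W_k\|e_k\|+W_{k-1}\|\Delta_k\|\big),$$
$$\sum_iw_i|\Gamma_i|^2\le8K\sum_k\big(W_k\|e_k\|^2+W_{k-1}\|\Delta_k\|^2\big).$$
We have $16\lambda\tau K=1/(40J)\le\eta_k/2$, and $4\lambda\alpha x\le\eta_kx^2/2+8\lambda^2\alpha^2/\eta_k$ for all real $x$. By the hypothesis, the left side of (7) is thus at least
$$-\sum_k\eta_k\big(W_k\|e_k\|^2+W_{k-1}\|\Delta_k\|^2\big)-16\lambda^2\alpha^2\omega W_K .$$
Since $\eta_k\le1/4$, it follows that $\|e_K\|^2\le12R_0/W_K+64\lambda^2\alpha^2\omega$.

Finally, $\|v+3\xi(y_K-z)\|\le10M\|e_K\|$, and $W_K\ge2400M^2/\xi^2$ by Lemma 4.1. Hence
$$\|v+3\xi(y_K-z)\|^2\le\frac{1200M^2R_0}{W_K}+100\alpha^2\omega\le\frac12\Big(\xi^2R_0+\frac{\rho^2}{16}\Big).\qquad\blacksquare$$

The path of the iterates $z_j$ may have length of order $sD$, and sampling all of it finely would be too expensive. The next lemma extracts a short loop from it.

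**Lemma 4.3.** *Let $s\ge1$. LOOP-FISTA performs at most $80s^2+2$ iterations. If SECTOR is called, it uses $\mathcal O(s^2)$ evaluations and returns a loop with $|\Gamma|\le4D$ and $c(\Gamma)\le-2\rho D/25$.*

*Proof.* Let $d_j=z_j-z_{j-1}$, and suppose that iteration $j$ reaches step $j4$. If $\xi\|d_j\|\le\rho/4$, Lemma 4.2 would give $\|v_j\|\le\rho$. Hence, by the same lemma,
$$\|d_j\|>\frac D{4s},\qquad\|v_j\|\le4\xi\|d_j\|\le4\xi D,\qquad\langle v_j,d_j\rangle\le-2\xi\|d_j\|^2. \tag{8}$$
The first inequality bounds the number of iterations.

Suppose that SECTOR is called at iteration $T$. Then $5D^2\le\sum_{j=2}^T\|d_j\|^2\le6D^2$. By (8), the path has length at most $24sD$. So $q\le25s$, and the spokes cost $\mathcal O(s^2)$ evaluations. Each arc has length at most $2D$, so each of the $q$ loops has length at most $4D$.

For $\Gamma_0=(z_1,\dots,z_T,z_1)$, cyclic monotonicity of $\partial h$ and (8) give
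$$c(\Gamma_0)\le\sum_{j=2}^T\Big(\langle v_j,d_j\rangle+\frac\xi2\|d_j\|^2\Big)+\langle v_1,z_1-z_T\rangle+\frac\xi2D^2\le-3\xi D^2 .$$
The $q$ loops together traverse $\Gamma_0$ once, and each divided spoke once in each direction. The two passes along the spoke to $z_j$ contribute
$$\frac{\langle\nabla g(z_j)-\nabla g(z_1),z_j-z_1\rangle}{9q}\le\frac{\langle v_j-v_1,z_j-z_1\rangle+\xi D^2}{9q}\le\frac{\xi D^2}q,$$
by monotonicity of $\partial h$ and (8). The $q$ circulations therefore add up to at most $-2\xi D^2$. The least of them is at most $-2\xi D^2/(25s)=-2\rho D/25$. $\blacksquare$

**Lemma 4.4.** *Let $c(\Gamma)=-\mu|\Gamma|<0$, with $\nabla g$ known at the vertices. Then SEARCH finds a witness with*
$$\mathcal O\Big(\log\Big(2+\frac{M|\Gamma|}\mu\Big)+m\min\Big\{\frac{|\Gamma|}\mu,\frac\delta{\mu^2}\Big\}\Big)$$
*evaluations. Also, a uniformly random $t\in[0,|\Gamma|]$ has $\psi(t)>0$ with probability at least $\sqrt{2\mu/(m|\Gamma|)}$.*

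*Proof.* The integral of $\nabla g$ around $\Gamma$ vanishes, so $\psi$ has mean $\mu$ on $[0,|\Gamma|]$. On each edge, $\psi$ tends to $0$ at the far end, and (2) gives
$$\psi(t')\ge\psi(t)-m(t'-t)\qquad(t\le t'). \tag{9}$$
Consequently, if $\psi(t)>0$, then $[t,t+\psi(t)/m)$ lies inside one edge and $\psi$ is positive on it.

In step 1, the difference of the integrals over the two halves of $I$ is estimated within $4\delta$. One halving therefore lowers the mean of $\psi$ by at most $4\delta/|I|$. These losses grow geometrically and add up to at most $\mu/2$. The number of halvings is bounded by the logarithmic term.

The final interval $I$ thus contains a point with $\psi(t)\ge\mu/2$. Hence $\psi$ is positive on a subinterval of $I'$ of length $\min\{|I|,\mu/(2m)\}$, and step 2 needs $\mathcal O(1+m|I|/\mu)$ evaluations. The first claim follows from $|I|\le\min\{|\Gamma|,\,16\delta/\mu+\mu/M\}$ and $m\le M$.

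On a component $(a,b)$ of $E=\{\psi>0\}$, (9) gives $\psi(t)\le m(b-t)$. So $\mu|\Gamma|\le\int_E\psi\le m|E|^2/2$, which is the second claim. $\blacksquare$

We turn to the lower bounds, for which we quote two results.

**Theorem 4.5.**

*(a) (Benyamini and Sternfeld [1]) There are a constant $\Lambda$ and a $\Lambda$-Lipschitz map $\mathcal R$ from the closed unit ball of $\ell_2$ onto the unit sphere which fixes every point of the sphere.*

*(b) (Wells [18]) Let $P\subset\mathbb R^n$, $f:P\to\mathbb R$, $G:P\to\mathbb R^n$ and $L>0$. Suppose that for all $x,y\in P$,*
$$f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\frac L4\|x-y\|^2-\frac1{4L}\|G(x)-G(y)\|^2 .$$
*Then $f$ extends to a differentiable function on $\mathbb R^n$ whose gradient is $L$-Lipschitz and equals $G$ on $P$.*

In both lower bounds, $\Omega=\mathbb R^n$, $z_0=0$, and $h$ is the indicator function of the ball of radius $D/2$ about the origin.

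**Proposition 4.6.** *Let $s\ge4\Lambda$. If a deterministic algorithm solves the test problem with at most $N$ evaluations in dimension $n\ge2N+4$, then*
$$N+2>\frac m{\rho^2}\min\Big\{\frac{\rho D}{16\Lambda},\ \frac\delta8\Big\}.$$

*Proof.* Extend $\mathcal R$ to $\ell_2$ by composing it with the projection onto the unit ball, and let $F(x):=2\rho\,\mathcal R(2x/D)$. This field has norm $2\rho$ everywhere, and $F(x)$ is a positive multiple of $x$ when $\|x\|=D/2$. It is Lipschitz with constant $\varepsilon:=4\Lambda\rho/D\le\xi$. Put $r=N+2$, and suppose for a contradiction that
$$r\le\frac m{4\varepsilon},\qquad r\le\frac{m\delta}{8\rho^2}. \tag{10}$$

*The answers.* We maintain a linear isometry $U$ from a subspace of $\mathbb R^n$ into $\ell_2$, starting with the zero subspace. When $x$ is queried, extend $U$ so that its domain contains $x$. Then extend it so that its range contains $F(Ux)$. Answer with the gradient $G(x):=U^{-1}F(Ux)$ and the value $0$. Run the algorithm for at most $N$ queries, and treat its one or two output points, if it has produced them, in the same way.

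Each point uses at most two dimensions, so all the extensions exist. We obtain a set $P$ of at most $r$ points, on which $G$ is $\varepsilon$-Lipschitz and has norm $2\rho$. Also, $G(x)$ is a positive multiple of $x$ when $\|x\|=D/2$.

*A function that gives these answers.* Assign to a step from $x\in P$ to $y\in P$ the cost
$$\tfrac12\langle G(x)+G(y),y-x\rangle+\frac m8\|x-y\|^2 .$$
Consider a simple cycle through $x_0$, with steps $d_i$ and length $\ell$. The steps add up to zero, so subtracting $G(x_0)$ from $G$ does not change the cost of the cycle. Each vertex is within $\ell/2$ of $x_0$, and $\ell^2\le r\sum_i\|d_i\|^2$. By (10), the cycle therefore costs at least
$$-\frac{\varepsilon\ell^2}2+\frac m8\sum_i\|d_i\|^2\ge\Big(\frac m8-\frac{\varepsilon r}2\Big)\sum_i\|d_i\|^2\ge0 .$$

Following the path construction of [15], let $f(y)$ be the least cost of a path in $P$ that ends at $y$, the empty path included. Since no cycle has negative cost, the minimum is attained by a simple path. A step of length $t$ costs at least $-2\rho t+mt^2/8\ge-8\rho^2/m$. Hence, by (10),
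$$-\delta\le-8r\rho^2/m\le f(y)\le0\qquad(y\in P).$$
By construction, $f(y)-f(x)$ is at most the cost of the step from $x$ to $y$. Since $\varepsilon\le m/4$, we have $m/8\le m/4-\varepsilon^2/(4m)$. So Theorem 4.5(b) applies with $L=m$. The extended $f$ satisfies (2), and all our answers are valid for it.

*The output is wrong.* On this instance the algorithm makes the same queries, so it stops and its output points lie in $P$. No pair in $P$ is a witness, because $\varepsilon\le\xi$. If $y\in P\cap\operatorname{dom}h$, then $\partial h(y)$ consists of nonnegative multiples of $G(y)$. Every element of $\nabla f(y)+\partial h(y)$ thus has norm at least $2\rho$, a contradiction. $\blacksquare$

**Remark 4.7.** VAR-FISTA tests a quotient of function values in place of (3). For $\delta=\infty$ and $s\ge128\Lambda$, the bound $N>mD/(32\Lambda\rho)$ holds, in sufficiently high dimension, even if we also accept any pair with
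$$f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle<-\frac\xi2\|u-u'\|^2 .$$
To see this, suppose that $N\le m/(8\varepsilon)$. In the proof above, replace the output pair by the points that divide $[u',u]$ into $p=\lfloor m/(8\varepsilon)\rfloor-1$ equal parts. Then $|P|\le m/(4\varepsilon)$, so $f$ exists as before. Since $m\ge\xi\ge32\varepsilon$, we have $p\ge m/(16\varepsilon)$. Integrating $\nabla f$ along the segment shows that the left side is at least $-\frac12(\varepsilon+m/p)\|u-u'\|^2$, and $\varepsilon+m/p\le17\varepsilon\le\xi$.

The second lower bound adapts the chain constructions of [3, 19] to a bounded domain. Its proof is in the appendix.

**Proposition 4.8.** *If $s\ge500$, then $\mathcal N\ge N_0/80000$, even for $\delta=0$.*

We can now state the main result.

**Theorem 4.9.** *Let $0<\xi\le m\le M$, $\delta\in[0,\infty]$ and $\xi D/\rho\ge\max\{500,128\Lambda\}$. Put*
$$N_\delta:=\frac{M^{1/2}\xi^{3/2}D^2}{\rho^2}+\frac{m\min\{\delta,\rho D\}}{\rho^2}.$$
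*There are absolute constants $C_1,C_2>0$ such that*
$$C_1N_\delta\le\mathcal N\le C_2\Big(N_\delta+\min\Big\{\frac m\xi,\ \frac{m\delta}{\rho^2}\log^2\frac{2M}\xi\Big\}\Big),$$
*and LOOP-FISTA attains the upper bound. In particular, $\mathcal N=\Theta(N_\delta)$ if $\delta=0$ or $\delta\ge\rho^2/\xi$, and the two bounds always agree within a factor $\mathcal O(\log^2(2M/\xi))$.*

*Furthermore, a randomized algorithm that uses no function values, and whose output is always correct, needs only $\mathcal O(N_0)$ evaluations in expectation.*

*Proof.* The first term of $N_\delta$ is $N_0$. Proposition 4.8 gives $\mathcal N\ge\max\{1,N_0/80000\}$, so $\mathcal N+2\le3\mathcal N$. Together with Proposition 4.6, this gives the lower bound.

By Lemma 4.3, LOOP-FISTA uses $\mathcal O(Ks^2)=\mathcal O(N_0)$ evaluations, apart from at most one call of SEARCH. There are two cases for that call.

- If it is made in step $j3$, then $|\Gamma|/\mu\le1/\tau=\mathcal O(1/\xi)$ and $\mu\ge\alpha$. By Lemmas 4.1 and 4.4, the call costs $\mathcal O\big(\log(2M/\xi)+\min\{m/\xi,\ m\delta\rho^{-2}\log^2(2M/\xi)\}\big)$.
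- If it is made in step $j4$, then $\mu\ge\rho/50$ and $|\Gamma|/\mu\le200D/\rho$ by Lemma 4.3. The call costs $\mathcal O\big(\log(MD/\rho)+m\min\{\delta,\rho D\}/\rho^2\big)$.

The terms $\log(2M/\xi)$ and $\log(MD/\rho)$ are $\mathcal O(N_0)$, which proves the upper bound. If $\delta\ge\rho^2/\xi$, then $m/\xi\le m\min\{\delta,\rho D\}/\rho^2$. Otherwise $\min\{\delta,\rho D\}=\delta$. The two stated consequences follow.

For the last claim, replace SEARCH by sampling $t$ uniformly until $\psi(t)>0$. By Lemma 4.4, the expected number of samples is $\mathcal O(\sqrt{m/\xi}+\sqrt{mD/\rho})=\mathcal O(N_0)$. $\blacksquare$

For $m=M$ and no function values, Theorem 4.9 reads
$$\mathcal N=\Theta\bigg(\frac{M\xi D^2}{\rho^2}\Big(\frac\rho{\xi D}+\sqrt{\frac\xi M}\Big)\bigg).$$
The inner factor is exactly how far the order in [16] can be improved by a deterministic method of this kind. When $s$ is a constant in the range of the theorem, there is no improvement, and $\mathcal N=\Theta(MD/\rho)$. For such $s$, the accelerated order $\sqrt{MD/\rho}$ requires $\delta=\mathcal O(\rho^{3/2}\sqrt{D/M})$, and an error smaller than this by the factor $\log^2(2M/\xi)$ suffices.

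## 5 Conclusion

In this note, we determine the deterministic complexity of testing a lower curvature estimate $\xi$, for $\xi D/\rho$ above an absolute constant and in unrestricted dimension. Accurate function values or randomness are needed to accelerate the test when $m=M$ and $\xi$ is of order $\rho/D$. The cost lies in locating the offending pair: within $\mathcal O(N_0)$ gradient evaluations, LOOP-FISTA already has an approximate solution or a loop of negative circulation, which shows that $\xi$ is too small. We do not treat smaller values of $\xi D/\rho$, and we do not know whether the squared logarithm for $0<\delta<\rho^2/\xi$ can be removed.

## A Appendix

**Proof of Lemma 4.1.** Since $J\ge17$, we have $\prod_{k=4J}^K(1-\eta_k)\ge1-\frac{J+1}{20J}-\frac1{20}\ge\frac78$. Write $j=K+1-k$. The recursion for $t_k$ gives
$$\frac{j+4}2\le t_k\le\frac87\Big(j+\frac32\Big)\qquad(4J\le k\le K). \tag{11}$$
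For $k\le4J$, we have $W_k=k(k+5)/2$, so $W_{4J}/w_{4J}\ge2J+1\ge t_{4J}$. For $k>4J$, we have $W_k/w_k=t_k$. Thus $W_k/w_k$ is nonincreasing from $k=4J$ on, and $w_k\ge3$ throughout.

For $k<4J$, we have $\beta_{k+1}=(k-1)/(k+3)$ and $\eta_k\le1/(10J)$. Then $W_{k-1}$ minus the left side of (4) equals
$$(k-1)\frac{k^2+11k+12}{(k+3)^2}\ge k-1=\frac{2W_{k-1}}{k+4}\ge\eta_kW_{k-1}.$$

For $k\ge4J$, put $a=t_{k+1}$, $b=a+1/2+1/a$ and $t=W_k/w_k\ge t_k$, so that $(1-\eta_k)t\ge b$. The left side of (4) is at most $w_k\big(a(a-1)/t+1\big)$, and the right side equals $(1-\eta_k)w_k(t-1)$. Hence (4) follows from
$$t\big((1-\eta_k)(t-1)-1\big)\ge b(b-2)=a(a-1)+\frac54-\frac1a+\frac1{a^2}\ge a(a-1).$$

For $4J\le k\le K$, we have
$$\frac{W_K}{W_k}=\prod_{i=k+1}^K\frac{t_i}{t_i-1}\ge\exp\Big(\sum_{i=k+1}^K\frac1{t_i}\Big).$$
Also $t_{i-1}/t_i\le(1-\eta_{i-1})^{-1}\exp\big(1/(2t_i)+1/t_i^2\big)$, and $\sum_{i\le K}1/t_i^2\le1$ by (11). Therefore
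$$\frac j2\le t_k\le\frac52\cdot\frac87\cdot e\,\sqrt{\frac{W_K}{W_k}}\le8\sqrt{\frac{W_K}{W_k}},$$
so $W_k\le256W_K/j^2$. Taking $k=4J$, where $W_k\ge8J^2$, gives $W_K\ge J^4/32$. For $k<4J$, we get $W_k\le256W_K/J^2\le6400W_K/j^2$. Since $1/\eta_k\le20H_Kj$, we conclude that $\omega=\mathcal O(H_K^2)=\mathcal O(\log^2(2M/\xi))$. $\blacksquare$

**Proof of Proposition 4.8.** Let $B=\lfloor\sqrt{M/\xi}\rfloor$ and $T=\lfloor s^2/19200\rfloor-2$, so that $T-1\ge s^2/40000$. For $x=(x_0,\dots,x_{TB})$, put $\hat x_i=x_i$ if $B$ divides $i$, and $\hat x_i=\sqrt B\,x_i$ otherwise. Write $a_t=x_{tB}$ and $a_{-1}=1$. Define $\Upsilon$ by $\Upsilon(0)=0$, $\Upsilon'(u)=-2|u|$ for $u\le1/2$, and $\Upsilon'(u)=2(u-1)$ for $u\ge1/2$. Let
$$S(x):=B\sum_{i=1}^{TB}(\hat x_i-\hat x_{i-1})^2,\qquad \bar f(x):=\frac12(a_0-1)^2+\frac12S(x)+\sum_{t=0}^T\Upsilon(a_t).$$
The gradient of $\bar f$ is $7B^2$-Lipschitz, and its lower curvature is at most $2$. If $x$ is supported on its first $k$ coordinates, then $\nabla\bar f(x)$ is supported on the first $k+1$.

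*The gradient is large if $a_{T-1}=a_T=0$.* For $0\le t<T$, differentiate $\bar f$ in the direction that changes $\hat x_i$ by $\max\{0,1-|i-tB|/B\}$. This direction has norm at most $\sqrt2$, and the derivative is
$$E_t=2a_t-a_{t-1}-a_{t+1}+\Upsilon'(a_t).$$
Suppose that $|E_t|<1/3$ for all these $t$. At an index minimizing $a_t$ over $0\le t<T$, we have $a_t\le0$ and $E_t\le-2|a_t|$. So all $a_t$ exceed $-1/6$. At the first index with $a_t<1/2$, we then have $E_t\le2a_t-2|a_t|-1/2+1/6\le-1/3$, a contradiction. Hence $\|\nabla\bar f(x)\|>1/5$.

*The gradient points outward far from the origin.* We have $u\Upsilon'(u)\ge u^2-1$ for all $u$. The Cauchy–Schwarz inequality on each block of $B$ coordinates gives $\|x\|^2\le3\sum_ta_t^2+2S(x)$. Therefore
$$\langle\nabla\bar f(x),x\rangle\ge-\frac14+S(x)+\sum_{t=0}^Ta_t^2-(T+1)\ge\frac{\|x\|^2}3-(T+2).$$

*The instance.* For a matrix $V$ with $TB+1$ orthonormal columns and $\sigma=40\rho/\xi$, let
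$$f(y):=\frac{\xi\sigma^2}8\,\bar f\Big(\frac{V^\top y}\sigma\Big)+\frac\xi{16}\|y-VV^\top y\|^2 .$$
Its gradient is $M$-Lipschitz, and its lower curvature is at most $\xi/4$. So (2) holds and no witness exists. If $\|y\|=D/2$, then $\|y/\sigma\|^2=s^2/6400\ge3(T+2)$, and hence $\langle\nabla f(y),y\rangle\ge0$. Adding an element of $\partial h(y)$ therefore never shortens $\nabla f(y)$. It follows that $y$ is not part of a $\rho$-approximate solution if $V^\top y$ is supported on its first $(T-1)B$ coordinates.

Let a deterministic algorithm make $N\le(T-1)B$ queries, in dimension at least $TB+N+2$. After the $i$th query, choose the $i$th column of $V$ orthogonal to the earlier columns and to the first $i$ queries. Choose the remaining columns orthogonal to all the queries and to the output point $y$. By the support property of $\bar f$, the value and the gradient at the $i$th query depend only on the first $i$ columns, so these choices are consistent. Then $V^\top y$ is supported on its first $N$ coordinates, and the algorithm fails. Hence $\mathcal N>(T-1)B\ge N_0/80000$. $\blacksquare$
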